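# Sharp Lee Bounds under Symmetry: The Exact Identified Set and Its Optimal Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okamoto (2025) narrows the Lee bounds by assuming that the treated outcome of always-takers is symmetric. The resulting interval is valid, and its endpoints are attained under a tail smoothness condition. This article finds the exact identified set without that condition. The result allows arbitrary integrable outcomes, covariates, and violations of monotonicity that depend on the outcomes. Tail smoothness turns out to be necessary for the endpoints to be attained. Even when it holds, the identified set can be any compact set with those endpoints. We give a confidence set that is valid in finite samples and converges to the identified set. We also show that the minimax rate for estimating a sharp endpoint under smoothness $s$ is $(n\log n)^{-s/(2s+1)}$.

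## 1 Introduction

Random assignment does not identify a treatment effect when treatment also determines whose outcome is observed. Lee (2009) bounds the effect for always-takers, who are observed in either arm, by trimming the observed outcome distribution. Okamoto (2025) allows a limited violation of Lee's monotonicity assumption and adds symmetry of the always-takers' treated outcome. Theorem 2 of that paper places their mean between two observed quantiles. It also shows that both quantiles are attainable under a tail smoothness condition.

That theorem leaves two questions open. It does not give the sharp bounds when tail smoothness fails, and it does not say which values between the endpoints are possible.

This article answers both. A value is a possible centre of symmetry exactly when, for every event, Lee's lower bound on its probability is at most Lee's upper bound on the probability of its mirror image (Theorem 1). The quantile bounds use this restriction only for half-lines. The other events can reduce a wide interval to a point, split it into pieces, or refute symmetry. Theorem 2 shows that the identified set can have any compact shape. Theorem 3 gives the exact set under the weaker assumption that the mean is a median.

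We then study the statistical cost of sharpness. Theorem 4 gives a finite-sample confidence set that needs no density estimate. Theorem 5 gives the minimax rate for a sharp endpoint, which is slower than the root-$n$ rate of the quantile bounds.

Section 2 describes the model, and Section 3 treats identification. Section 4 covers estimation and inference, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

### Related Literature

The trimming argument goes back to Horowitz and Manski (1995). Zhang and Rubin (2003) and Imai (2008) trim both arms when monotonicity fails. Semenova (2025) lets the direction of monotonicity depend on covariates, and Semenova, Khandamiryan and Korobka (2026) obtain sharp covariate-assisted bounds without monotonicity. Kurisu, Okamoto and Otsu (2026) treat outcomes in metric spaces. These bounds do not use symmetry.

Apart from Okamoto (2025), the closest work is Arias-Castro and Jiang (2021, Theorem 1). They show that the largest even component of a density $f$ is $\min\{f(y),f(-y)\}$. Formula (3.2) below is their observation applied to selection. That pointwise argument does not extend to covariates, because selection restricts each covariate cell while symmetry restricts only the pooled law. Our argument is a continuous analogue of the polymatroid intersection theorem of Edmonds (1970).

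The confidence set combines one-sided inference in the sense of Donoho (1988) with the distances over unions of intervals studied by Devroye and Lugosi (2001). Theorem 5 adapts the trigonometric approximation and moment-matching methods of Lepski, Nemirovski and Spokoiny (1999). Han, Jiao and Mukherjee (2020) established the same rate for the $L_1$ norm of a signal in Gaussian white noise.

## 2 Selection Model and Existing Bounds

### 2.1 Model and Assumptions

Let $D\in\{0,1\}$ be treatment, $Y_d^*$ the potential outcomes, $S_d\in\{0,1\}$ the potential selection indicators, and $X$ a covariate vector. We observe independent copies of $(Y,S,D,X)$, where
$$S=S_1D+S_0(1-D),\qquad Y=S\{Y_1^*D+Y_0^*(1-D)\}.$$
The target is $\tau=\mathbb E[Y_1^*-Y_0^*\mid S_0=S_1=1]$. Put $\alpha_d=\mathbb P[S=1\mid D=d]$ and $\eta_0=\mathbb E[Y\mid D=0,S=1]$. Throughout, $0<\mathbb P[D=1]<1$, $\alpha_0>0$ and $\mathbb E|Y|<\infty$.

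**Assumption 2.1 (Independent Assignment).** $D$ is independent of $(Y_1^*,Y_0^*,S_1,S_0,X)$.

**Assumption 2.2 (Stochastic Monotonicity).**

(i) $\mathbb P[S_1=1\mid S_0=1]\ge\vartheta_L$ for a known $\vartheta_L\in(0,1]$, and $X$ is independent of $S_1$ given $S_0=1$.

(ii) Given $S_0=1$, the pair $(Y_1^*,Y_0^*)$ is independent of $S_1$.

**Assumption 2.3 (Symmetry).** The law of $Y_1^*$ given $S_0=S_1=1$ is symmetric about some point.

These are Okamoto's assumptions, without the requirement that outcomes be continuous. The condition on $X$ comes from the online appendix of that paper. It holds automatically when there are no covariates or when $\vartheta_L=1$.

Let $\alpha_d(x)=\mathbb P[S=1\mid D=d,X=x]$. Let $\vartheta$ be the smallest $\theta\ge\vartheta_L$ such that $\theta\alpha_0(X)\ge\alpha_0(X)+\alpha_1(X)-1$ almost surely. We assume $\vartheta\alpha_0(X)\le\alpha_1(X)$ almost surely, since otherwise the selection rates alone refute the model. The smallest possible share of always-takers among selected treated units is then
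$$p(x)=\vartheta\alpha_0(x)/\alpha_1(x).$$

Write $F_d(\cdot|x)$ for the law of $Y$ given $D=d$, $S=1$, $X=x$, and $Q_d(\cdot|x)$ for its quantile function. Let $P_0$ be the law of $X$ given $D=0$, $S=1$, with expectation $\mathbb E_0$. Without covariates we write $p$, $F$ and $Q$ for $p(x)$, $F_1(\cdot|x)$ and $Q_1(\cdot|x)$.

### 2.2 Quantile Bounds and Tail Smoothness

Suppose that there are no covariates and that $F$ has a density $f$. Okamoto's Theorem 2 gives $\tau\in I-\eta_0$, where
$$I=[m_L,m_U]=\{m:\ p/2\le F(m)\le1-p/2\}.$$
(If the upper quantile is not unique, its largest value is the one needed.) The tail smoothness condition is
$$f(m_L-a)\le f(m_L+a),\qquad f(m_U+a)\le f(m_U-a)\qquad\text{for almost every }a>0.\tag{2.1}$$

**Example 1.** Let $F$ be uniform on $[-3,-2]\cup[-1,3]$ and let $p=4/5$. Then $I=[0,1]$ and (2.1) holds. Now try the centre $1/2$. The mirror images of $(-3,-2)$ and $(2,3)$ have no mass, so neither interval contains always-takers. Only $3/5$ of the mass remains, which is less than $p$. The midpoint of $I$ is therefore impossible. □

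## 3 Sharp Identification under Symmetry

### 3.1 Motivation and Idea

Apply Lee's trimming to the indicator of a Borel set $A$. The always-takers' probability of $\{Y_1^*\in A\}$ lies between $\underline\nu(A)$ and $\overline\nu(A)$, where
$$\overline\nu(A)=\mathbb E_0\min\Big\{1,\frac{F_1(A|X)}{p(X)}\Big\},\qquad \underline\nu(A)=1-\overline\nu(A^c).$$
Symmetry about $m$ gives $A$ and its mirror image $2m-A$ the same probability. The centre must therefore belong to
$$M=\{m\in\mathbb R:\ \underline\nu(A)\le\overline\nu(2m-A)\text{ for every Borel set }A\}.$$
Each inequality may be met by a different allocation of always-takers. The main theorem shows that a single symmetric allocation then meets all of them.

### 3.2 The Identified Set

The identified set consists of the values of $\tau$ generated by latent distributions that satisfy the assumptions and reproduce the observed law. Define
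$$\eta_L=\frac1\vartheta\,\mathbb E_0\int_0^\vartheta Q_0(u|X)\,du,\qquad \eta_U=\frac1\vartheta\,\mathbb E_0\int_{1-\vartheta}^1Q_0(u|X)\,du.$$

**Theorem 1.** *The set $M$ is compact.*

*(a) Under Assumptions 2.1–2.3, the identified set for $\tau$ is $\Theta=M-\eta_0$.*

*(b) If Assumption 2.2(ii) is dropped, the identified set is $\{m-\eta:\ m\in M,\ \eta_L\le\eta\le\eta_U\}$.*

*In either case, the observed law refutes the assumptions if and only if $M$ is empty.*

**Corollary 1.** *Without covariates,*
$$M=\{m:\ F(A)-F(2m-A)\le1-p\text{ for every Borel set }A\},\tag{3.1}$$
*and $M$ lies within the trimming bounds $[p^{-1}\int_0^pQ,\ p^{-1}\int_{1-p}^1Q]$. If $F$ has a density $f$, then*
$$M=\{m:H(m)\ge p\}\subseteq I,\qquad H(m)=2\int_0^\infty\min\{f(m-a),f(m+a)\}\,da.\tag{3.2}$$
*Moreover, $m_L\in M$ if and only if the first inequality in (2.1) holds, and $m_U\in M$ if and only if the second holds.*

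Thus a quantile bound is strictly improved whenever its tail condition fails. When both tail conditions hold, they place no restriction on the set between the endpoints.

**Theorem 2.** *Let $p\in[2/3,1)$, and let $\Gamma\subset\mathbb R$ be any compact set with at least two points. There is a bounded, compactly supported density $f$ satisfying (2.1) for which $I=[\min\Gamma,\max\Gamma]$ and $M=\Gamma$.*

In particular, the data may exclude $\tau=0$ while allowing effects of both signs.

Okamoto notes that the quantile bounds remain valid if the mean merely coincides with the median. This weaker assumption also has an explicit identified set.

**Theorem 3.** *Suppose that there are no covariates and that $F$ is continuous. Replace Assumption 2.3 by the condition that the always-takers' mean of $Y_1^*$ is one of its medians. Then parts (a) and (b) of Theorem 1 hold with $M$ replaced by the set of $m\in I$ such that, with $u=F(m)$,*
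$$\int_0^{p/2}Q+\int_u^{u+p/2}Q\ \le\ pm\ \le\ \int_{u-p/2}^uQ+\int_{1-p/2}^1Q.$$

**Remark 1 (Covariates).** Theorem 1 assumes symmetry only after pooling over $X$. Under that assumption, averaging quantile bounds across covariate cells can be invalid. Suppose there is no attrition, $Y_1^*$ is uniform on $[0,1]$, and $X=\mathbf 1\{1/3<Y_1^*<5/6\}$. The two equally likely cells have medians $1/4$ and $7/12$. Their average is $5/12$, whereas the mean is $1/2$. □

## 4 Estimation and Inference

In this section, Assumptions 2.1–2.3 hold, there are no covariates, $|Y|\le1$, and each arm has $n$ units. Define
$$\mu(A)=\mathbb P[Y\in A,S=1\mid D=1],\qquad \Delta(m)=\sup_A\{\mu(A)-\mu(2m-A)\},$$
and $\gamma=\alpha_1(1-p)=\min\{\alpha_1-\vartheta_L\alpha_0,\ 1-\alpha_0\}$. By (3.1), $M=\{m:\Delta(m)\le\gamma\}$.

We state rates for the upper bound $\bar\tau=\bar m-\eta_0$, where $\bar m=\max M$. The lower bound follows by changing the sign of $Y$. The rates use the condition
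$$\alpha_0\ge\kappa\quad\text{and}\quad\Delta(m)-\gamma\ge\kappa(m-\bar m)\ \text{ for }\bar m<m\le1.\tag{4.1}$$
It holds for some $\kappa>0$ if $\Delta$ is continuous and has a positive right derivative at $\bar m$.

For $s>0$, put $l=\lceil s\rceil-1$. Let $\mathcal P_s=\mathcal P_s(L,\kappa)$ be the class of observed laws that satisfy the model and (4.1), and for which $\mu$ has a density $g\le L$ with $l$ integrable weak derivatives on $\mathbb R$ and
$$\int|g^{(l)}(y+t)-g^{(l)}(y)|\,dy\le L|t|^{s-l}\quad\text{for all }t.\tag{4.2}$$

### 4.1 A Finite-Sample Confidence Set

Let $\mathcal A_k$ be the class of unions of at most $k$ intervals. Let $\Delta_k$ be $\Delta$ with the supremum restricted to $\mathcal A_k$, and put $a_k=\sup_m\{\Delta(m)-\Delta_k(m)\}$. Hats denote sample analogues.

For $n$ independent uniform variables, let $e_k$ be the expected largest absolute difference between empirical and true probabilities over $\mathcal A_k$. This number does not depend on the data. Given $\delta\in(0,1)$, set
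$$c_k=e_k+\sqrt{\frac{\log\{2k(k+1)/\delta\}}{2n}},\qquad b_0=\sqrt{\frac{\log(8/\delta)}{2n}},\qquad b_1=\frac{2b_0}{\sqrt{\hat\alpha_0}}.$$
Take $b_1=\infty$ and $\hat\eta_0=0$ if $\hat\alpha_0=0$. Define
$$\widehat M=\{m\in[-1,1]:\ \hat\Delta_k(m)\le\hat\gamma+b_0+3c_k\text{ for all }k\le n\},$$
$$\widehat\Theta=\{m-\eta:\ m\in\widehat M,\ |\eta-\hat\eta_0|\le b_1\}.$$

**Theorem 4.** *For every $n$, there is an event of probability at least $1-\delta$ on which the following hold.*

*(a) $\Theta\subseteq\widehat\Theta$.*

*(b) The Hausdorff distance between $\widehat\Theta$ and $\Theta$ is at most $\varepsilon_n$, where $\varepsilon_n\to0$ depends only on $\delta$ and the observed law.*

*(c) Under (4.1), for $n\ge n_0(\delta,\kappa)$,*
$$\sup\widehat\Theta-\bar\tau\le C(\delta,\kappa)\min_{k\le n}\big\{a_k+\sqrt{k/n}\big\}.$$
*For every $s>0$, this bound is $O(n^{-s/(2s+1)})$ uniformly over $\mathcal P_s$.*

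Parts (a) and (b) do not require a density, and the procedure does not use $s$. If $\{y:f(y)>f(2m-y)\}$ belongs to a fixed $\mathcal A_k$ for every $m$, then $a_k=0$ and (c) gives the root-$n$ rate. Piecewise polynomial densities are an example.

### 4.2 The Optimal Rate

Let $r_n=(n\log n)^{-s/(2s+1)}$. Estimators may be randomised.

**Theorem 5.** *Fix $s>0$, $\kappa\in(0,1/20]$ and a sufficiently large $L$. There are constants $c,C>0$ such that:*

*(a) Some estimator satisfies $\sup_{\mathcal P_s}\mathbb P[|\hat\tau-\bar\tau|>Cr_n]\to0$.*

*(b) Every estimator satisfies $\liminf_n\sup_{\mathcal P_s}\mathbb P[|\hat\tau-\bar\tau|>cr_n]\ge1/2$.*

*(c) If $\inf_{\mathcal P_s}\mathbb P[\hat\tau\ge\bar\tau]\ge1-\delta$ for all $n$, then $\liminf_n\sup_{\mathcal P_s}\mathbb P[\hat\tau-\bar\tau>cr_n]\ge1-\delta$.*

No finite degree of smoothness therefore makes the sharp bound uniformly root-$n$ estimable. The confidence set of Theorem 4 is within a factor $(\log n)^{s/(2s+1)}$ of the optimal rate for every $s$ at once.

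## 5 Numerical Illustration

**Example 2 (Example 1 Continued).** For $m\in[0,1]$, formula (3.2) gives $H(m)=\frac45-\frac25\min\{m,1-m\}$. Hence $M=\{0,1\}$. □

**Example 3.** Let $F$ be standard exponential. Then $H(m)=2(e^{-m}-e^{-2m})$ for $m\ge0$. The table reports the resulting sets for the always-takers' treated mean.

| $p$ | Trimming bounds | Quantile bounds $I$ | Exact set $M$ |
|---|---|---|---|
| $4/9$ | $[0.265,1.811]$ | $[0.251,1.504]$ | $[0.405,1.099]$ |
| $1/2$ | $[0.307,1.693]$ | $[0.288,1.386]$ | $\{\log 2\}$ |
| $9/10$ | $[0.744,1.105]$ | $[0.598,0.799]$ | empty |

In the second row, symmetry point-identifies the effect. In the third, the quantile bounds look informative although symmetry is refuted. □

**Example 4.** Point identification can also occur over a range of selection rates. Take exact monotonicity and $p>2/3$. Suppose the always-takers' outcomes are symmetric about $m_0$ and lie in $[m_0-b,m_0+b]$, while all other selected treated outcomes exceed $m_0+3b$.

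Any possible centre $m$ satisfies $F([m,\infty))\ge p/2>1-p$, so $m\le m_0+b$. Outcomes above $m_0+3b$ then reflect below $m_0-b$, where there is no mass. They cannot belong to always-takers, and exactly mass $p$ remains. Thus $M=\{m_0\}$. □

## 6 Conclusion

This article determined the identified set for the always-takers' effect under stochastic monotonicity and symmetry. The set can be much smaller than the quantile interval and need not be connected. It can be covered in finite samples, and its endpoints have minimax rate $(n\log n)^{-s/(2s+1)}$.

Two questions remain. The inference results do not use covariates. We also do not know whether a confidence set valid for all outcome distributions can remove the logarithmic gap between Theorems 4 and 5.

## Appendix: Proof of Theorems

Besides standard concentration inequalities, we use two published results.

**(R1)** (Devroye and Lugosi, 2001, Chapters 3–4.) Over a class of sets of VC dimension $v$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/n}$, with $C$ universal. The class $\mathcal A_k$ has dimension $2k$.

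**(R2)** (Last and Penrose, 2017, Theorem 18.7.) Let $\Phi$ be a square-integrable function of a Poisson process with intensity measure $\rho$. Then $\operatorname{Var}\Phi\le\int\mathbb E[(D_y\Phi)^2]\,\rho(dy)$, where $D_y\Phi$ is the change in $\Phi$ from adding a point at $y$.

### Proof of Theorem 1

*Step 1: possible always-taker laws.* Let $\theta=\mathbb P[S_1=1\mid S_0=1]$. Assumptions 2.1 and 2.2(i) give $\mathbb P[S_0=S_1=1\mid X]=\theta\alpha_0(X)$. Always-takers therefore have covariate law $P_0$, and the Fréchet inequality gives $\theta\ge\vartheta$.

Let $G_d(\cdot|x)$ be their law of $Y_d^*$ given $X=x$. They form at least a fraction $p(x)$ of the selected treated units and at least a fraction $\vartheta$ of the selected controls. Hence, as measures and for $P_0$-almost every $x$,
$$G_1(\cdot|x)\le F_1(\cdot|x)/p(x),\qquad G_0(\cdot|x)\le F_0(\cdot|x)/\vartheta.\tag{A.1}$$

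Conversely, take probability kernels satisfying (A.1). Given $X=x$, generate the latent variables as follows, with $x$ suppressed.

| $(S_0,S_1)$ | Probability | Law of $Y_1^*$ | Law of $Y_0^*$ |
|---|---|---|---|
| $(1,1)$ | $\vartheta\alpha_0$ | $G_1$ | $G_0$ |
| $(1,0)$ | $(1-\vartheta)\alpha_0$ | $G_1$ | $(F_0-\vartheta G_0)/(1-\vartheta)$ |
| $(0,1)$ | $\alpha_1-\vartheta\alpha_0$ | $(F_1-pG_1)/(1-p)$ | any |
| $(0,0)$ | $1-\alpha_0-\alpha_1+\vartheta\alpha_0$ | any | any |

Omit rows of probability zero. Draw the two outcomes independently within each row, and draw $D$ independently of everything else. This construction satisfies Assumptions 2.1 and 2.2(i) and reproduces the observed law. If $G_0=F_0$, the first two rows have the same law of $(Y_1^*,Y_0^*,X)$, so Assumption 2.2(ii) also holds.

Under Assumption 2.2(ii), the always-takers' control mean is $\eta_0$. Without it, (A.1) confines that mean to $[\eta_L,\eta_U]$. The endpoints are attained by the laws of $Q_0(U|x)$ with $U$ uniform on $(0,\vartheta)$ or $(1-\vartheta,1)$. Mixtures attain the values between them.

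Let $\mathcal G$ be the set of laws $\mathbb E_0G_1(\cdot|X)$ allowed by (A.1). Since $G_0$ and $G_1$ can be chosen separately, it remains to show that $\mathcal G$ contains a law symmetric about $m$ exactly when $m\in M$.

*Step 2: compactness of $\mathcal G$.* Let $\Lambda(dy,dx)=p(x)^{-1}F_1(dy|x)P_0(dx)$. Its $y$-marginal is at most $\mathbb P[Y\in\cdot\,,S=1\mid D=1]/(\vartheta\alpha_0)$. So $\Lambda$ is finite, and the laws in $\mathcal G$ have uniformly bounded first absolute moments.

These laws are the $y$-marginals of $w\Lambda$, where $0\le w\le1$ and $\int w(y,x)F_1(dy|x)=p(x)$. Such functions $w$ form a nonempty, closed, bounded, convex subset of $L^2(\Lambda)$, which is weakly compact. Hence $\mathcal G$ is convex and compact in the locally convex topology generated by integrals of bounded Borel functions.

*Step 3: extremal integrals.* Let $\psi:\mathbb R\to[0,1]$ be Borel, and put
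$$c(x)=\inf\{t\ge0:F_1(\psi>t|x)\le p(x)\}.$$
This function is measurable, and $F_1(\psi>c(x)|x)\le p(x)\le F_1(\psi\ge c(x)|x)$. Set $w=1$ where $\psi(y)>c(x)$ and $w=0$ where $\psi(y)<c(x)$. On ties, choose the value depending only on $x$ that gives total mass $p(x)$.

The resulting $G\in\mathcal G$ satisfies $G(\psi>t)=\overline\nu(\psi>t)$ for every $t\in[0,1]$. No member of $\mathcal G$ exceeds $\overline\nu$ on any set. Integrating over $t$, and repeating the argument for $1-\psi$, gives
$$\max_{G\in\mathcal G}\int\psi\,dG=\int_0^1\overline\nu(\psi>t)\,dt,\qquad \min_{G\in\mathcal G}\int\psi\,dG=\int_0^1\underline\nu(\psi>t)\,dt.\tag{A.2}$$

*Step 4: symmetry.* Let $R$ denote reflection about $m$, acting on points, sets and laws. If $G\in\mathcal G$ is symmetric about $m$, then $\underline\nu(A)\le G(A)=G(RA)\le\overline\nu(RA)$ for all $A$. Thus $m\in M$.

Conversely, let $m\in M$ and suppose that $\mathcal G$ and $R\mathcal G$ are disjoint. By Step 2, a bounded Borel function $\psi$ strictly separates them. After an affine change, $0\le\psi\le1$ and
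$$\min_{G\in\mathcal G}\int\psi\,dG>\max_{G\in\mathcal G}\int\psi\circ R\,dG.$$
By (A.2), some set $A=\{\psi>t\}$ has $\underline\nu(A)>\overline\nu(RA)$. This contradicts $m\in M$.

Therefore $G$ and $RG$ both lie in $\mathcal G$ for some $G$. Their average lies in $\mathcal G$, is symmetric about $m$, and has mean $m$. This proves (a) and (b).

Finally, the moment bound in Step 2 makes $M$ bounded. The set $\mathcal G$ is also compact under weak convergence, and a weak limit of laws symmetric about $m_j\to m$ is symmetric about $m$. Hence $M$ is closed. □

### Proof of Corollary 1

The inequality defining $M$ reads
$$\min\{1,F(A^c)/p\}+\min\{1,F(2m-A)/p\}\ge1.$$
This is equivalent to $F(A^c)+F(2m-A)\ge p$, which gives (3.1). The trimming bounds follow from $G\le F/p$.

With a density, the minimum of $F(A^c)+F(2m-A)$ is $H(m)$, attained at $A=\{y:f(y)>f(2m-y)\}$. Now $H(m)\le2F(m)$, with equality exactly when $f(m-a)\le f(m+a)$ for almost every $a>0$. Likewise $H(m)\le2\{1-F(m)\}$, with equality exactly when the reverse inequality holds. The remaining claims follow from $2F(m_L)=2\{1-F(m_U)\}=p$. □

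### Proof of Theorem 2

Rescale so that $\min\Gamma=-1/2$ and $\max\Gamma=1/2$. Put $q=1-p\le1/3$ and $\varphi(z)=-\operatorname{dist}(z,2\Gamma)/8$. Then $\varphi$ is $1/8$-Lipschitz, $\varphi(\pm1)=0$ and $\varphi(0)\ge-1/8$. Let
$$\ell=\frac1{2q}-\frac34+\varphi(0)\ge\frac58.$$
Set $f=q$ on $[-\ell,\ell]$. For almost every $t\in(0,1)$, set
$$f(\ell+t)=q\{\tfrac34+\varphi'(t)\},\qquad f(-\ell-t)=\tfrac q4,\qquad f(-\ell-1-t)=q\{\tfrac12-\varphi'(-t)\}.$$
Set $f=0$ elsewhere. Each half-line from zero has mass $q\{\ell+3/4-\varphi(0)\}=1/2$. Hence $f$ is a density and $I=[-1/2,1/2]$.

We compute $H(m)=2\int_m^\infty\min\{f(y),f(2m-y)\}\,dy$ using
$$\tfrac14\le\tfrac12-\varphi'\le\tfrac58\le\tfrac34+\varphi'\le1.$$
For $z=2m\in[0,1]$, split the integral at $\ell$ and $\ell+z$ to get
$$\frac{H(m)}{2q}=\Big(\ell-\frac z2\Big)+\int_0^z\{\tfrac34+\varphi'(t)\}\,dt+\frac{1-z}4.$$
For $z=-2m\in[0,1]$, split it at $\ell-z$ and $\ell+1-z$ to get
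$$\frac{H(m)}{2q}=\Big(\ell-\frac z2\Big)+\frac14+\int_0^z\{\tfrac12-\varphi'(-t)\}\,dt.$$
Both expressions equal $\ell+1/4+\varphi(2m)-\varphi(0)$. Therefore
$$H(m)=p-\tfrac q2\operatorname{dist}(m,\Gamma)\qquad\text{for }m\in I.$$
Corollary 1 gives $M=\Gamma$. Both endpoints of $I$ lie in $M$, so it also gives (2.1). □

### Proof of Theorem 3

Step 1 of the proof of Theorem 1 did not use symmetry. It therefore suffices to decide when some law $G\le F/p$ has both mean and median $m$.

The laws $G\le F/p$ are exactly those of $Q(U)$, where $U$ has a density at most $1/p$ on $(0,1)$. Since $F$ is continuous, $m$ is a median exactly when $U$ has mass $1/2$ on each side of $u=F(m)$. This is possible exactly when $m\in I$.

Subject to that constraint, and because $Q$ is increasing, $\mathbb EQ(U)$ is smallest when $U$ is uniform on $(0,p/2)\cup(u,u+p/2)$. It is largest when $U$ is uniform on $(u-p/2,u)\cup(1-p/2,1)$. Mixtures preserve the constraint and attain every intermediate mean. □

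### Proof of Theorem 4

Code unselected outcomes as $+\infty$, and represent the treated sample as a quantile transform of uniform variables. Preimages of intervals under this transform are intervals. McDiarmid's inequality and a union bound give, with probability at least $1-\delta/2$,
$$\sup_{A\in\mathcal A_k}|\hat\mu(A)-\mu(A)|\le c_k\quad\text{for all }k\le n.$$
By (R1), $c_k\le C(\delta)\sqrt{k/n}$. Hoeffding's inequality gives $|\hat\alpha_0-\alpha_0|\le b_0$ with probability at least $1-\delta/4$. Conditionally on the control selection indicators, it gives $|\hat\eta_0-\eta_0|\le b_1$ with the same probability.

Work on the intersection of these events. There, $|\hat\Delta_k-\Delta_k|\le2c_k$ and $|\hat\gamma-\gamma|\le b_0+c_k$. Hence
$$M\subseteq\widehat M\subseteq M_n:=\{m\in[-1,1]:\Delta_k(m)\le\gamma+2b_0+6c_k\text{ for all }k\le n\}.\tag{A.3}$$
This proves (a). Also, $b_1\le2b_0\sqrt{2/\alpha_0}$ once $b_0\le\alpha_0/2$.

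For (b), it suffices to show that every limit point $m$ of a sequence $m_n\in M_n$ lies in $M$. Suppose $m\notin M$. By regularity of finite Borel measures, some finite union $A$ of compact intervals satisfies $\mu(A)-\mu(2m-A)>\gamma$. The map $m'\mapsto\mu(2m'-A)$ is upper semicontinuous. The inequality therefore holds with a fixed positive margin near $m$. Since $A\in\mathcal A_k$ for a fixed $k$, this contradicts the definition of $M_n$ for large $n$.

For (c), (4.1) and (A.3) give $\kappa(m-\bar m)\le a_k+2b_0+6c_k$ for all $m\in\widehat M$ and $k\le n$. The control mean adds at most $2b_1$.

It remains to bound $a_k$ over $\mathcal P_s$. Divide $[-1,1]$ into $J$ cells of length $h=2/J$. On each cell, let $P$ be the polynomial whose $l$th derivative is the cell average of $g^{(l)}$, and whose lower derivatives match those of $g$ at the left endpoint. Put $P=0$ outside $[-1,1]$. Repeated integration and (4.2) give
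$$\|g-P\|_1\le h^{l-1}\int_{-h}^hL|t|^{s-l}\,dt\le2Lh^s.$$
The set $A=\{y:P(y)>P(2m-y)\}$ is a union of at most $C(s)J$ intervals, and
$$\mu(A)-\mu(2m-A)\ge\Delta(m)-4\|g-P\|_1.$$
Thus $a_k\le Ck^{-s}$. Take $k$ of order $n^{1/(2s+1)}$. □

### Proof of Theorem 5

Both parts use the identity
$$|t|=\frac2\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega.\tag{A.4}$$
Truncating the integral at $T$ changes the right side by at most $4/(\pi T)$. All constants below are uniform over $\mathcal P_s$.

**Part (a).** Put $h=(n\log n)^{-1/(2s+1)}$, so that $r_n=h^s$. Let $\beta=\min(1,s)/(4s+2)$.

*Step 1: an estimator of $\Delta(m)$.* Draw an independent Poisson variable $N$ with mean $\lambda=n/2$, and use the first $N$ treated units. Since $\mathbb P[N>n]\to0$, we may analyse the procedure as if these units were always available. Their observed outcomes $Y_j$ form a Poisson process with intensity $\lambda g$.

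Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,l$. Let $g_h$ be the convolution of $g$ with $h^{-1}K(\cdot/h)$. Taylor's formula and (4.2) give $\|g_h-g\|_1\le Ch^s$. For $|m|\le1$, define
$$z_a(y)=K\Big(\frac{m+a-y}h\Big)-K\Big(\frac{m-a-y}h\Big),\qquad W_a(\omega)=\prod_j\{1+\mathrm i\omega z_a(Y_j)\}.$$
Put
$$t_a=\lambda\int z_ag=\lambda h\{g_h(m+a)-g_h(m-a)\},\qquad v_a=\lambda\int z_a^2g.$$
Then $|t_a|$ and $v_a$ are at most $C_0nh$, where $C_0$ depends only on $K$ and $L$. Conditioning on the number of points gives
$$\mathbb EW_a(\omega)=e^{\mathrm i\omega t_a},\qquad \mathbb E|W_a(\omega)|^2=e^{\omega^2v_a}.\tag{A.5}$$

With $T^2=\beta\log n/(2C_0nh)$, set
$$\tilde\Delta(m)=\frac2{\pi\lambda h}\int_0^3\int_0^T\frac{1-\operatorname{Re}W_a(\omega)}{\omega^2}\,d\omega\,da.$$
The term of $W_a$ that is linear in $\omega$ is imaginary. For fixed $n$, the integrand is thus bounded by an exponential function of $N$. This justifies Fubini's theorem and square integrability.

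Since $\Delta(m)=\int_0^3|g(m+a)-g(m-a)|\,da$, equations (A.4) and (A.5) give
$$|\mathbb E\tilde\Delta(m)-\Delta(m)|\le Ch^s+\frac C{nhT}\le C_1r_n.$$

*Step 2: variance.* Adding a point at $y$ multiplies $W_a$ by $1+\mathrm i\omega z_a(y)$. Hence
$$D_y\tilde\Delta(m)=\frac2{\pi\lambda h}\int_0^3z_a(y)U_a\,da,\qquad U_a=\int_0^T\frac{\operatorname{Im}W_a(\omega)}\omega\,d\omega.$$
By (A.5), the $L^2$ norm of $\operatorname{Im}W_a(\omega)$ is at most $|\sin\omega t_a|+(e^{\omega^2v_a}-1)^{1/2}$. Minkowski's inequality and $e^x-1\le xe^x$ give
$$(\mathbb EU_a^2)^{1/2}\le1+\log_+(T|t_a|)+T\sqrt{v_a}\,e^{T^2v_a/2}\le Cn^{\beta/2}.$$
Since $\int|z_a(y)|\,da\le Ch$, we have $\mathbb E[(D_y\tilde\Delta(m))^2]\le Cn^{\beta-2}$. By (R2), $\operatorname{Var}\tilde\Delta(m)\le Cn^{\beta-1}=o(r_n^2)$.

*Step 3: inversion.* Take a grid in $[-1,1]$ with spacing $\zeta=\min(h,r_n)$. Compact support and (4.2) imply $|\Delta(m)-\Delta(m')|\le C|m-m'|^{\min(1,s)}$. The grid point nearest $\bar m$ therefore has $\Delta\le\gamma+C_2r_n$.

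Accept a grid point if $\tilde\Delta(m)\le\hat\gamma+(C_1+C_2+2)r_n$. Let $\hat m$ be the largest accepted point, or zero if there is none. With probability tending to one, $|\hat\gamma-\gamma|\le r_n$ and the point nearest $\bar m$ is accepted. Then $\hat m\ge\bar m-r_n$.

Put $C_3=2(2C_1+C_2+3)/\kappa$. On the same event, (4.1) shows that accepting a point $m\ge\bar m+C_3r_n$ requires
$$\mathbb E\tilde\Delta(m)-\tilde\Delta(m)\ge\kappa(m-\bar m)/2.$$
By Chebyshev's inequality, the probability that this occurs at any such grid point is at most
$$Cn^{\beta-1}\sum_{j\ge0}(C_3r_n+j\zeta)^{-2}\le\frac{Cn^{\beta-1}}{r_n\zeta}=Cn^\beta h^{\min(1,s)}\log n\to0.$$
Finally, $\hat\eta_0-\eta_0=O_p(n^{-1/2})$ uniformly. So $\hat\tau=\hat m-\hat\eta_0$ satisfies (a).

**Parts (b) and (c).**

*Step 1: a submodel.* Take $\alpha_1=1$, $\alpha_0=9/10$ and a fixed control outcome law with mean zero. Then $\gamma=1/10$ for every $\vartheta_L$. Let $g_0$ be a smooth even density that is nonincreasing in $|y|$, equals $3/5$ on $[-3/4,3/4]$, and vanishes outside $[-1,1]$.

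Divide $[1/4,1/2]$ into $J=\lceil(n\log n)^{1/(2s+1)}\rceil$ cells, with left endpoints $y_j$ and length $h=1/(4J)$. Fix a nonzero smooth $\phi$ supported in $(0,1)$, with $\int\phi=0$ and $|\phi|\le1$. Put $\epsilon=J^{-s}/4$ and $B=\lceil2\log n\rceil$. For $|\xi_j|\le B$, define
$$g=g_0+u,\qquad u(y)=\frac35\,\epsilon\sum_{j=1}^J\xi_j\,\phi\Big(\frac{y-y_j}h\Big).$$
Since $\epsilon B\to0$, this is a density bounded by one for large $n$.

For $0\le m\le1/8$, the interval $[1/4,1/2]$ reflects into $[-3/4,0]$, where $g=3/5$. Hence $\Delta(m)=6m/5+\|u\|_1$. For $m\ge1/8$, a half-line gives $\Delta(m)\ge2F(1/8)-1=3/20$. So $M$ is nonempty, (4.1) holds, and
$$\bar\tau=\frac1{12}-\frac56\|u\|_1=\frac1{12}-\frac{\epsilon\|\phi\|_1}8\cdot\frac1J\sum_j|\xi_j|.\tag{A.6}$$

If $J^{-1}\sum_j|\xi_j|$ is bounded by a constant, then $\|u^{(k)}\|_1\le Ch^{s-k}$ for $k\le l+1$. It follows that
$$\|u^{(l)}(\cdot+t)-u^{(l)}\|_1\le Ch^{s-l}\min(1,|t|/h)\le C|t|^{s-l}.$$
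The observed law then belongs to $\mathcal P_s$ for sufficiently large $L$.

*Step 2: two priors.* Let $\chi:\mathbb R\to[0,1]$ be smooth, even, compactly supported and equal to one on $[-1,1]$. Let $V$ be the real Schwartz function with $\int e^{\mathrm i\omega x}V(x)\,dx=\chi(\omega)$. Then $\int V=1$, and (A.4) gives
$$\int|x|V(x)\,dx=\frac2\pi\int_0^\infty\frac{1-\chi(\omega)}{\omega^2}\,d\omega>0.$$
Put $Z=\int V_+$. Let $\rho_1$ have density $V_+/Z$. Let $\rho_0$ have density $V_-/Z$ together with an atom of size $1/Z$ at zero. Both are probability laws with finite variance, and their characteristic functions agree on $[-1,1]$. Their first absolute moments satisfy $d_1>d_0$.

Under prior $b\in\{0,1\}$, draw $x_j$ independently from $\rho_b$ and set $\xi_j=B\sin(x_j/B)$. For $k\le B$, the power $\xi_j^k$ is a linear combination of terms $e^{\mathrm i\omega x_j}$ with $|\omega|\le1$. The first $B$ moments of $\xi_j$ therefore agree under the two priors.

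Since $|\xi_j|\le|x_j|$, dominated convergence and Chebyshev's inequality give $J^{-1}\sum_j|\xi_j|\to d_b$ in probability. Both priors thus put mass $1-o(1)$ on $\mathcal P_s$. By (A.6), there are numbers $\tau_n$ and $c>0$ such that, with probability tending to one,
$$\bar\tau>\tau_n+cr_n\ \text{ under prior }0,\qquad \bar\tau<\tau_n-cr_n\ \text{ under prior }1.\tag{A.7}$$

*Step 3: the priors cannot be distinguished.* Condition on the cell labels of the treated observations and on all data outside the cells. Their law does not depend on $(\xi_j)$, because $\int\phi=0$. By Chernoff's inequality, every cell holds at most $nh$ points with probability tending to one. Under either prior, the cells are conditionally independent.

In a cell with $N\le nh$ points, the rescaled observations have density $\mathbb E\prod_{i\le N}\{1+\epsilon\xi\phi(t_i)\}$ on $[0,1]^N$, where the expectation is over $\xi$. Products of $\phi(t_i)$ over distinct index sets are orthogonal. Terms of degree at most $B$ cancel between the priors. The squared $L^2$ distance between the two densities is therefore at most
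$$4\sum_{k>B}\binom Nk(\epsilon B)^{2k}\le4\sum_{k>B}(eN\epsilon^2B)^k\le\frac43\,4^{-B},$$
because $eN\epsilon^2B\le eB/(64\log n)\le1/4$.

Summing over cells, the two mixture laws of the data have total variation distance at most $J2^{-B}+o(1)=o(1)$. The event $\{\hat\tau>\tau_n\}$ thus has asymptotically the same probability under both.

By (A.7), the error exceeds $cr_n$ on this event under prior 1, and on its complement under prior 0, apart from probability $o(1)$. The two error probabilities sum to at least $1-o(1)$, which proves (b).

For an upper confidence bound, the event has probability at least $1-\delta-o(1)$ under prior 0. The same then holds under prior 1, which proves (c). □
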